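# Exact Run Lengths For Real Time Anomaly Detection With A Maximum Segment Length

Claude

*Autonomous unpublished manuscript*

## Abstract

An online anomaly detector limits its memory by ignoring segments longer than some length $m$. We determine the effect of this limit on SCAPA, or equivalently on the window-limited generalised likelihood ratio rule, in the Gaussian change in mean setting. As the penalty $\lambda$ grows, we find the limit law of the run length, and its mean up to a factor $1+o(1)$, for all bounded shifts $\mu$ and all subexponential $m$. Both may vary with $\lambda$. For a fixed shift we also find the extra delay caused by the limit throughout the critical region $m\sim\lambda/\mu^2$. The extra delay vanishes if and only if
$$\frac{(\mu^2m-\lambda)_+^2}{4\lambda}-2\log\lambda+3\log\log\lambda\to\infty .$$

## 1 Introduction

A detector that monitors a data stream must keep its storage and its work per observation bounded. The usual device, which goes back to Willsky and Jones (1976), is to examine only the latest $m$ observations. Fisch, Bardwell and Eckley (2020) use it in their Sequential Collective And Point Anomaly algorithm (SCAPA). For a penalty $\lambda$ and a mean shift $\mu$, they prove three results on the average run length to false alarm (ARL) and the average detection delay (ADD):

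1. $\log ARL\sim\lambda/2$;
2. $ADD_m=ADD_\infty+o(1)$ if $m>(1+\epsilon)\lambda/\mu^2$;
3. $\log ADD_m\sim\lambda/2$ if $m<\lambda^{1-\epsilon}$.

More is known from work on the generalised likelihood ratio (GLR) rule. Siegmund and Venkatraman (1995) found the exact asymptotics of the ARL for $m=\infty$; see also Kabluchko (2007). Lai (1995, 1998) established first order optimality of window-limited rules when $\liminf\mu^2m/\lambda>1$ and $\log m=o(\lambda)$. In a multi-sensor setting, Xie and Siegmund (2013) give a window-limited ARL formula, and a delay expansion with error $o(1)$ when $m/\lambda\to\infty$. These sharp results concern either no shift or a window comfortably longer than $\lambda/\mu^2$. In practice $\mu$ is unknown, and any window is too short for some shifts.

Two other lines of work are close to ours. Moving sums of a single length have been studied through the process of Slepian (1961) and Shepp (1971); see Noonan (2021) for a review. Extremes of increments with a bounded length were studied by Zholud (2009) and by Dębicki, Hashorva and Ji (2016). Their results contain boundary constants of the same kind as the constant $H$ below.

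This paper gives sharp asymptotics over the whole range of shifts and segment lengths. The ARL formula of Siegmund and Venkatraman becomes the case $\mu=0$ of a formula that is uniform in $\mu$ and $m$. This also shows how much bias in the baseline mean the ARL can tolerate. The sufficient conditions in results 2 and 3 are replaced by necessary and sufficient ones, and the delay between them is computed. To our knowledge, the results for $\mu\neq0$ are new, apart from the first order delay for long windows.

Section 2 sets out the model and the constants. Section 3 states the results and their consequences for the choice of $m$. The proofs are in the supplementary material.

## 2 Background

We use the setting of the theory in Fisch et al. (2020). The typical distribution is $N(0,1)$, the cost is the squared error, and point and collective anomalies both have penalty $\lambda$. The data $x_1,x_2,\dots$ are i.i.d. $N(\mu,1)$, and by symmetry we take $\mu\ge0$. We do not treat changes in variance or sequential estimation of the baseline.

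For a window $w=(s,t]$ of length $|w|=t-s$, put $S_w=\sum_{i\in w}x_i$ and $Z_w=S_w/\sqrt{|w|}$. Fitting $w$ as an anomaly lowers the penalised cost by $Z_w^2-\lambda$. The first anomaly of either type is therefore declared at
$$T_m=\min\{t:\ Z_{(s,t]}^2\ge\lambda\text{ for some }0\le s<t\text{ with }t-s\le m\}.$$
Its mean is $ARL_m$ when $\mu=0$ and $ADD_m$ when $\mu>0$. It is nonincreasing in $m$.

Let $\varphi$ and $\Psi$ be the standard normal density and upper tail. Write
$$b=\sqrt\lambda,\qquad h_j=b-\mu\sqrt j,\qquad h=h_m,\qquad \delta=h/\sqrt m .$$
Thus $h$ is the gap between the threshold and the mean of the longest window's statistic. Three functions appear in the results.

**Interior constant.** Let
$$g(x)=\exp\Big(-2\sum_{n\ge1}n^{-1}\Psi(x\sqrt n/2)\Big),\qquad \nu(x)=2g(x)/x^2 .$$
We use two classical facts (Siegmund, 1985). A random walk with $N(-x/2,1)$ steps is negative at all positive times with probability $g(x)^{1/2}$. Also, $g(x)\sim x^2/2$ as $x\to0$. Clearly $g$ is continuous and increases to $1$.

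**Boundary constant.** Let $B_1,B_2$ be independent two-sided standard Gaussian random walks vanishing at $0$. For $(u,v)\in\mathbb Z^2$ put
$$Y(u,v)=B_1(u)+B_2(v)+\tfrac\mu2(u+v)-\tfrac\delta2(|u|+|v|).$$
For $\delta,\mu>0$ define
$$G_r=\mathbb P\big(Y(u,v)<0\text{ for all }(u,v)\ne(0,0)\text{ with }u+v\le r\big),\qquad H(\delta,\mu)=\sum_{r\ge0}e^{-r\delta\mu/2}G_r .$$

**Mean passage time.** For a standard Brownian motion $W$, let
$$\tau_y=\inf\{s\ge0:\ W(s+1)-W(s)\ge y\},\qquad M(y)=\mathbb E\tau_y ,$$
with $\tau_{-\infty}=0$. Shepp (1971) gives the law of $\tau_y$ explicitly, although we do not need his formula.

## 3 Theory

All limits are as $\lambda\to\infty$. Unless stated otherwise, $\mu$ and $m$ may depend on $\lambda$ in any way. We begin with $h\to\infty$, where alarms are rare. This covers both false alarms and anomalies that are too weak for the window.

**Proposition 1.** *Suppose that $h\to\infty$ and $\log m=o(\lambda)$.*

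*(a) If $\mu^2m/\lambda\to0$, let*
$$\rho=\sum_{j=1}^m\big\{\Psi(b-\mu\sqrt j)+\Psi(b+\mu\sqrt j)\big\}\,g(b/\sqrt j)^2 .$$

*(b) If $\liminf\mu^2m/\lambda>0$, let $\rho=H(\delta,\mu)\Psi(h)$.*

*In either case $\rho T_m$ converges in law to a standard exponential variable, and $\mathbb ET_m\sim1/\rho$. For $\mu=0$ this holds for all $m\le\infty$.*

*Moreover, $H(\delta,\mu)\to1$ if $\delta\to\infty$ and $\delta\mu\to\infty$, while $H(\delta,\mu)\sim\delta^2$ if $\delta\to0$ and $\delta/\mu\to0$.*

**Proof:** Section 4.2.1.

Every parameter sequence has a subsequence of type (a) or (b), so no case is omitted. For $\mu=0$ and $m/\lambda\to c\in(0,\infty]$, the sum in (a) is a Riemann sum. It gives the known approximation
$$ARL_m\sim\Big(b\,\varphi(b)\int_{c^{-1/2}}^\infty x\nu(x)^2\,dx\Big)^{-1}.$$
A small $\mu$ can also be read as an error in the assumed baseline mean. The following result locates the size of error at which this approximation fails.

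**Corollary 1.** *Let $m/\lambda\to\infty$ and $\log m=o(\sqrt\lambda)$. Suppose that, for a fixed $z$,*
$$\mu\sqrt{\lambda m}=\log(m/\lambda)+\log\log(m/\lambda)+z .$$
*Then $\mathbb ET_m/ARL_m\to(1+e^z/(2J))^{-1}$, where $J=\int_0^\infty x\nu(x)^2dx$.*

**Proof:** Section 4.2.4.

The remaining values of $h$ give a different limit law.

**Proposition 2.** *Suppose that $\mu$ is bounded, $\log m=o(\lambda)$ and $h\to y\in[-\infty,\infty)$. Then $\mu^2T_m/\lambda$ converges in law to $1+\tau_y$, and*
$$ADD_m\sim\{1+M(y)\}\,\lambda/\mu^2 .$$

**Proof:** Section 4.2.2.

In particular, the choice $m=\lceil\lambda/\mu^2\rceil$ inflates the delay by the factor $1+M(0)>1$. Once $h\to-\infty$, the cost of truncation is of lower order than the delay. It can still be found with vanishing relative error.

**Proposition 3.** *Fix $\mu>0$. If $\mu^2m/\lambda\to1$, then*
$$ADD_m-ADD_\infty\sim m\,M(h).$$
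*Here $M(y)\sim1/(y\varphi(y))$ as $y\to\infty$ and $M(y)\sim\varphi(y)/|y|^3$ as $y\to-\infty$. Further, for every $\lambda$ and $m$ with $h<0$,*
$$0\le ADD_m-ADD_\infty\le(1+5m/h^2)\,\Psi(|h|).\tag{3.1}$$

**Proof:** Section 4.2.3.

For a fixed $\mu>0$ the results combine as follows.

| Maximum segment length | $ADD_m$ |
|---|---|
| $m=o(\lambda)$ | $\sim1/\Psi(h)$ |
| $\mu^2m/\lambda\to c\in(0,1)$ | $\sim1/\{H(\mu/\sqrt c-\mu,\mu)\Psi(h)\}$ |
| $h\to\infty$, $h=o(b)$ | $\sim m/\{h\varphi(h)\}$ |
| $h\to y\in\mathbb R$ | $\sim\{1+M(y)\}ADD_\infty$ |
| $h\to-\infty$, $h=o(b)$ | $ADD_\infty+(1+o(1))\,m\varphi(h)/\lvert h\rvert^3$ |

**Corollary 2.** *Fix $\mu>0$ and let $m$ be arbitrary.*

*(i) $\log ADD_m\sim\lambda/2$ if and only if $m=o(\lambda)$.*

*(ii) $ADD_m\sim ADD_\infty$ if and only if $(\mu^2m-\lambda)/\sqrt\lambda\to\infty$.*

*(iii) Put $\Gamma=(\mu^2m-\lambda)_+^2/(4\lambda)-2\log\lambda+3\log\log\lambda$. If $\Gamma\to z\in[-\infty,\infty]$, then*
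$$ADD_m-ADD_\infty\to\frac{e^{-z/2}}{4\sqrt\pi\,\mu^2}.$$
*In particular, $ADD_m=ADD_\infty+o(1)$ if and only if $\Gamma\to\infty$.*

**Proof:** Section 4.2.4.

The margin needed above $\lambda/\mu^2$ is therefore about $\sqrt{8\lambda\log\lambda}/\mu^2$, rather than $\epsilon\lambda/\mu^2$. For a given finite penalty, (3.1) can be used to certify a choice of $m$.

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Dębicki, K., Hashorva, E. and Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. *Ann. Probab.* 44.

Fisch, A. T. M., Bardwell, L. and Eckley, I. A. (2020). Real time anomaly detection and categorisation. arXiv:2009.06670.

Kabluchko, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

Lai, T. L. (1995). Sequential changepoint detection in quality control and dynamical systems. *J. R. Stat. Soc. B* 57.

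Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* 44.

Noonan, J. (2021). Online change-point detection for a transient change. arXiv:2104.02734.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145.

Shepp, L. A. (1971). First passage time for a particular Gaussian process. *Ann. Math. Statist.* 42.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* 23.

Slepian, D. (1961). First passage time for a particular Gaussian process. *Ann. Math. Statist.* 32.

Willsky, A. S. and Jones, H. L. (1976). A generalized likelihood ratio approach to the detection and estimation of jumps in linear systems. *IEEE Trans. Automat. Control* 21.

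Xie, Y. and Siegmund, D. (2013). Sequential multi-sensor change-point detection. *Ann. Statist.* 41.

Zholud, D. (2009). Extremes of Shepp statistics for Gaussian random walk. *Extremes* 12.

## 4 Supplementary Material

### 4.1 Auxiliary Results

We use two standard ideas: counting clusters of exceedances by their peaks (see Aldous, 1989), and passing to a grid (Pickands, 1969). The work lies in making them uniform in $\mu$ and $m$.

Let $\xi_w=Z_w-\mu\sqrt{|w|}$, which is standard normal. A window of length $j$ gives an *upper alarm* if $\xi_w\ge h_j$ and a *lower alarm* if $-\xi_w\ge b+\mu\sqrt j$. The letters $c,C$ denote positive constants.

The normal hazard rate is increasing, and lies between $y$ and $y+1/y$ for $y>0$. Hence
$$\begin{aligned}\Psi(y')&\le\Psi(y)e^{-(y'^2-y^2)/2}\le\Psi(y)e^{-y(y'-y)}&&(y'\ge y\ge0),\\ \Psi(y-z)&\le\Psi(y)e^{2yz}&&(y\ge1,\ z\ge0).\end{aligned}\tag{4.1}$$
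If $\xi,\xi'$ are jointly standard normal with correlation $\gamma$, applying (4.1) to $\xi+\xi'$ gives
$$\mathbb P(\xi\ge y,\ \xi'\ge y)\le\Psi(y)e^{-y^2(1-\gamma)/4}\qquad(y\ge0).\tag{4.2}$$
In case (b) of Proposition 1 we have $h_{m/2}\ge h+cb$ and $h_{m-r}\ge h+\mu r/(2\sqrt m)$. Therefore, in that case,
$$m^2h\,\Psi(h_{m/2})=o(\Psi(h)),\qquad \Psi(h_{m-r})\le\Psi(h)e^{-r\delta\mu/2}.\tag{4.3}$$

For an integer horizon $L$, write $q=\mathbb P(T_m\le L)$.

**Lemma 1.** *If $L/m\to\infty$ and $q\to0$, then $qT_m/L$ is asymptotically standard exponential and $\mathbb ET_m\sim L/q$.*

**Proof.** Split time into blocks of length $L$ and let $q_*=\mathbb P(T_m\le2m)$. A window that crosses a block boundary lies within $m$ of it. Hence
$$(1-q)^k-kq_*\le\mathbb P(T_m>kL)\le(1-q)^k .$$
Also $1-q\le(1-q_*)^{\lfloor L/2m\rfloor}$, so $q_*=o(q)$. Taking $k\sim s/q$ gives the limit law. The upper bound gives uniform integrability. ∎

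**Lemma 2.** *Assume case (a) or (b) of Proposition 1, and let $\delta\to\delta_0\in(0,\infty]$. Put*
$$p=\sum_{j\le m}\{\Psi(b-\mu\sqrt j)+\Psi(b+\mu\sqrt j)\}.$$
*If $L/m\to\infty$ and $Lp\to0$, then $q\sim L\rho$, and eventually $p\le C(1+\delta_0^{-4})\rho$. For fixed $z$, replacing $b$ by $b+z/h$ multiplies $\rho$ by $e^{-z}+o(1)$.*

*In addition, $H$ is positive and continuous on $(0,\infty)\times(0,\infty]$, with $H(\delta,\infty):=g(\sqrt2\delta)$. It tends to $1$ if $\delta\to\infty$ and $\delta\mu\to\infty$.*

**Proof.** *Step 1: the function $H$.* Write $d=|u|+|v|$. Let $G_r^K$ be $G_r$ with the constraints imposed only for $d\le K$. If $u+v\le r$, then $Y(u,v)$ has variance $d$ and mean at most $(\mu r-\delta d)/2$. A union bound gives $G_r^K\to G_r$ as $K\to\infty$, locally uniformly in $(\delta,\mu)$. For $r=0$ the convergence is uniform in $\mu$, and the same bound gives $G_0\to1$ as $\delta\to\infty$.

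Each $G_r^K$ is continuous. As $\mu\to\infty$, only the constraints with $u+v=0$ remain in $G_0^K$. Along this line $Y$ is a two-sided walk with $N(-\delta,2)$ steps, which stays negative with probability $g(\sqrt2\delta)$. Dominated convergence in $r$ proves the continuity and the limit of $H$.

*Step 2: pairs.* If $w'$ overlaps $w$, let $u$ and $v$ be the outward displacements of its left and right endpoints from those of $w$. The correlation $\gamma$ of $\xi_w$ and $\xi_{w'}$ satisfies
$$2(1-\gamma)\ge\frac{|w\setminus w'|}{|w|}+\frac{|w'\setminus w|}{|w'|}\ge\frac dm .$$
All thresholds are at least $h$. By (4.2), the probability that both windows give an alarm of a given sign is at most $e^{-\delta^2d/8}$ times the larger of the two individual probabilities.

The expected number of alarms in $(0,L]$ is $(1+o(1))Lp$. The expected number of ordered pairs of overlapping alarms of equal sign with $d>K$ is at most $2LpR_K$, where
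$$R_K=\sum_{d>K}4de^{-\delta^2d/8},\qquad R_0\le C\delta^{-4}.$$
Disjoint windows are independent, and alarms of opposite sign are nonpositively correlated. Such pairs contribute at most $(Lp)^2=o(Lp)$. The union bound and Cauchy–Schwarz now give
$$(1+o(1))\frac{Lp}{1+2R_0}\le q\le Lp.\tag{4.4}$$

If $\delta_0=\infty$, then $q\sim Lp$. In case (a), $\rho\sim p$ because $g(b/\sqrt j)\ge g(\delta)\to1$. In case (b), $\mu\ge c\delta$, so $p\sim\Psi(h)\sim\rho$ by (4.3) and Step 1. From now on let $\delta_0<\infty$, so that $m\to\infty$.

*Step 3: peaks.* Call an alarm at $w$ with sign $\sigma$ a *peak* if $\sigma Z_w>\sigma Z_{w'}$ for all overlapping $w'\subset(0,L]$ with $|w'|\le m$ and $0<d\le K$. Let $N$ count the peaks. Almost surely $N\ge1$ exactly when $T_m\le L$. By Step 2,
$$0\le\mathbb EN-q\le\mathbb EN(N-1)\le(2R_K+o(1))Lp.\tag{4.5}$$
Since $\Psi(h_j)$ is nondecreasing in $j$, lengths $j\le\epsilon m$ contribute at most $2\epsilon Lp$ to $\mathbb EN$. Windows within $K$ of an end of $(0,L]$ contribute $o(Lp)$.

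Take any other window $w$, of length $j$, and condition on $Z_w=\theta\sqrt j$. The observations in $w$ then have mean $\theta$ and covariance $I-\mathbf 1\mathbf 1^\top/j$. The others are unaffected. We have $Z_{w'}<Z_w$ exactly when
$$D(u,v):=S_{w'}-S_w-\theta\sqrt j\big(\sqrt{j+u+v}-\sqrt j\big)<0 .$$
The vector $(D(u,v))_{d\le K}$ is Gaussian, and its covariance tends to that of $Y$. Its mean is
$$\theta(u+v)\{\tfrac12+O(K/j)\}-(\theta-\mu)(u_++v_+).\tag{4.6}$$
Apart from the $O(K/j)$ term, this is the mean of $Y(u,v)$ with parameters $(\theta-\mu,\mu)$. Given an upper alarm at $w$, (4.1) shows that $\theta-\mu=h_j/\sqrt j+o_p(1)$, uniformly in $j$. Lower alarms are treated in the same way, with $-\mu$ in place of $\mu$.

*Step 4: case (a).* Here $\mu\to0$, and $b/\sqrt j$ stays in a compact subset of $(0,\infty)$ for $\epsilon m<j\le m$. For fixed $r$ we have $\Psi(h_{m-r})\sim\Psi(h)$. Hence $\Psi(h)=o(p)$, and the top $K$ lengths can be ignored.

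For the remaining lengths the restriction $|w'|\le m$ is inactive. An alarm of either sign is then a peak with probability
$$\mathbb P(Y(u,v)<0\text{ for }0<d\le K)+o(1),$$
uniformly in $j$, where $Y$ has parameters $(b/\sqrt j,0)$. This event says that four independent walks with $N(-b/(2\sqrt j),1)$ steps stay negative for $K$ steps. As $K\to\infty$ its probability tends uniformly to $g(b/\sqrt j)^2$. Letting $K\to\infty$ and then $\epsilon\to0$ in (4.5) gives $q=L\rho+o(Lp)$.

*Step 5: case (b).* Pass to a subsequence with $\mu\to\mu_0\in(0,\infty]$. Lower alarms are negligible by (4.3). The ratio $\Psi(h_{m-r})/\Psi(h)$ is dominated as in (4.3), and tends to $e^{-r\delta_0\mu_0/2}$ for each $r\ge1$.

If $\mu_0<\infty$, an upper alarm of length $m-r$ is a peak with limiting probability $G_r^K(\delta_0,\mu_0)$. If $\mu_0=\infty$, only $r=0$ contributes. The mean (4.6) then tends to $-\infty$ for $u+v<0$, and to $-\delta_0|u|$ for $u+v=0$. In both situations, letting $K\to\infty$ gives
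$$q=LH(\delta_0,\mu_0)\Psi(h)+o(Lp)=L\rho+o(Lp).$$

In each case (4.4) now yields $q\sim L\rho$ and the bound on $p$. It also yields $H>0$. The effect of shifting $b$ follows from the formulas for $\rho$, the continuity of $g$ and $H$, and $\Psi(y+z/h)/\Psi(y)\to e^{-z}$ for $y\sim h$. ∎

To handle $\delta\to0$, we extend $\xi_w$ to real intervals as the standardised increment of a Brownian motion $W$.

**Lemma 3.** *Let $y\ge2$ and $0<\eta\le1$. Let $\mathcal N$ be the set of intervals whose endpoints are each within $a=\eta|w|/y^2$ of those of a given interval $w$. Then*
$$\mathbb P\big(\sup_{\mathcal N}\xi\ge y\big)\le C\Psi(y),\qquad \mathbb P\big(\sup_{\mathcal N}\xi\ge y,\ \inf_{\mathcal N}\xi<y-\eta^{1/4}/y\big)\le C\eta^3\Psi(y).$$

**Proof.** Trim $a$ from each end of $w$ to obtain $w_0$, so that $|w_0|\ge|w|/2$. The increment of $W$ over any member of $\mathcal N$ differs from that over $w_0$ by at most $\sqrt a\,V$. Here $V$ is independent of $\xi_{w_0}$, and is the sum of two independent copies of $\max_{[0,2]}|W|$. Put $V'=\sqrt{2\eta}\,V$.

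If $\sup_{\mathcal N}\xi\ge y$, then $\xi_{w_0}\ge y-V'/y$. Given $V$, this has probability at most $\Psi(y)e^{2V'}$ by (4.1). This proves the first bound. On the same event,
$$\inf_{\mathcal N}\xi\ge y\sqrt{\frac{|w|-2a}{|w|+2a}}-\frac{2V'}y\ge y-\frac{4\eta+2V'}{y}.$$
The second probability is therefore at most $\Psi(y)\,\mathbb E[e^{2V'};\,2V'>\eta^{1/4}-4\eta]$. The expectation is $O(\eta^3)$ because $V$ has Gaussian tails. ∎

Apply the first bound to intervals of length $\ell$ whose left ends are spaced $\ell/y_0^2$ apart. For $2\le y\le y_0$ this gives
$$\mathbb P\big(|\xi_w|\ge y\text{ for some }w\subset(0,L]\text{ with }\ell\le|w|\le\ell(1+y_0^{-2})\big)\le CLy_0^2\Psi(y)/\ell.\tag{4.7}$$

Call the set of real lengths $\{j\in[m/2,m]:h_j\le2h\}$ the *top band*. It is an interval with right endpoint $m$.

**Lemma 4.** *Assume case (a) or (b), with $\delta\to0$ and $h\mu\sqrt m\to\infty$. Let $Q$ be the probability of an upper alarm in $(0,m\lceil h\rceil]$ with length in the top band. For small fixed $\eta$, put*
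$$m'=\lceil8h^2/\eta\rceil,\qquad\mu'=\mu\sqrt{m/m'},$$
*and let $\rho'$ be the value of $\rho$ for $(b,\mu',m')$. Then*
$$Q=\{1+O(\eta^{1/4})+o(1)\}\,\lceil h\rceil m'\rho'.$$

**Proof.** The coarse problem $(b,\mu',m')$ has the same $h$ and falls under the same case. It has $\delta'^2\to\eta/8$. Lemma 2 applies with $L'=m'\lceil h\rceil$, because $L'p'=O(h^5\Psi(h))$. In particular $p'\le C\eta^{-2}\rho'$.

Upper alarms in the top band account for all but $o(p')$ of $p'$. Indeed, thresholds above $2h$ contribute at most $m'\Psi(2h)=o(\Psi(h))$. Lower alarms and lengths below $m'/2$ contribute at most $2m'\Psi(h_{m/2})$, whereas $p'\ge m'\Psi(h_{3m/4})/4$. By (4.1) the ratio is at most $8e^{-ch\mu\sqrt m}\to0$.

Let $Q'(z)$ be the probability of an upper alarm in the top band for the coarse problem at level $b+z/h$. The preceding estimates also hold at this level, so Lemma 2 gives
$$Q'(z)=(e^{-z}+o(1))L'\rho' .$$

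Now realise both problems with one Brownian motion on $[0,\lceil h\rceil]$, using grids of mesh $1/m$ and $1/m'$. In both, a window of length $\ell\le1$ has threshold $h_{m\ell}$. To move a window to the other grid, round its left end down and its length up. The new window stays in $[0,\lceil h\rceil]$ and in the top band. Its threshold is no higher, and each endpoint moves by less than the mesh.

In the top band, $1/m'\le\eta\ell/h_{m\ell}^2$. Apply the second bound of Lemma 3 at each coarse window with $y=h_{m\ell}$. This gives
$$Q\le Q'(-\eta^{1/4})+C\eta^3L'p' .$$
Apply it again at each coarse window with $y=h_{m\ell}+\eta^{1/4}/h$. The rounded fine window eventually lies in $\mathcal N$, since $m/h^2\to\infty$. This gives
$$Q'(\eta^{1/4})\le Q+C\eta^3L'p' .$$
As $\eta^3p'\le C\eta\rho'$, the lemma follows. ∎

### 4.2 Proofs

#### 4.2.1 Proof of Proposition 1

Take $L=m\lceil h\rceil$. By Lemma 1 it suffices to show that $q\sim L\rho$ and $q\to0$. Passing to a subsequence, assume that $\delta$ converges in $[0,\infty]$. If the limit is positive, then $Lp=O(h^5\Psi(h))\to0$ and Lemma 2 applies. So let $\delta\to0$.

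**Case (b).** Assume also that $\mu/\delta\to\kappa\in(0,\infty]$. By (4.3), lower alarms and lengths below $m/2$ have total probability $o(\Psi(h))$. Next, cover $[m/2,m]$ by $O(h^2)$ strips and use (4.7) with $y=y_0=2h$. The lengths in $[m/2,m]$ with $h_j>2h$ then contribute $O(h^5\Psi(2h))=o(\Psi(h))$. Since $Q\ge\Psi(h)$, we have $q\sim Q$.

Put $\delta_\eta=\sqrt{\eta/8}$. We have $\mu'/\delta'=\mu/\delta$ and $\lceil h\rceil m'=L\delta^2/\delta'^2$. Lemma 4 and the continuity of $H$ give
$$\frac q{L\delta^2\Psi(h)}=\{1+O(\eta^{1/4})+o(1)\}\frac{H(\delta_\eta,\kappa\delta_\eta)}{\delta_\eta^2}.$$
The left side does not involve $\eta$. Hence the following two limits exist and agree:
$$\frac q{L\delta^2\Psi(h)}\to\mathcal H(\kappa):=\lim_{s\to0}\frac{H(s,\kappa s)}{s^2}\in(0,\infty).\tag{4.8}$$
In particular $q=O(h^3\Psi(h))\to0$. Also $\mathcal H(\infty)=\lim_{s\to0} g(\sqrt2s)/s^2=1$.

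It remains to show that $H(\delta,\mu)/\delta^2\to\mathcal H(\kappa)$ along any sequence with $\delta\to0$ and $\mu/\delta\to\kappa$. Fix one term $(\delta,\mu)$ of the sequence. Consider the problem with length $\tilde m$ and level $\tilde b=(\delta+\mu)\sqrt{\tilde m}$, which has the same $\delta$ and $\mu$. By Lemma 2,
$$\tilde q/(\tilde L\Psi(\tilde h))\to H(\delta,\mu)\qquad\text{as }\tilde m\to\infty .$$
Choose $\tilde m$ so large that the relative error is at most $\delta$, that $\tilde h\ge1/\delta$, and that $\log\tilde m\le\delta\tilde b^2$. The resulting sequence of problems satisfies (4.8), which proves the claim. This completes case (b) and shows that $H\sim\delta^2$ when $\kappa=\infty$.

**Case (a).** Now $h\sim b$ and $m/\lambda\to\infty$. Also $Lp=e^{-\lambda/2+o(\lambda)}$, so $q\to0$. Let $\rho(I)$ be the part of the sum $\rho$ with $j\in I$. Let $q(I)$ be the probability of an alarm in $(0,L]$ with length in $I$. The lengths $j\le\lambda$ show that $\rho\ge c\lambda\Psi(b)$.

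For $\ell\ge\lambda$, a strip $[\ell,\ell(1+1/\lambda)]\subset[\lambda,m]$ contains at least $\ell/(2\lambda)$ integers. On it, $\Psi(h_j)$ varies by a factor $1+o(1)$, and $g(b/\sqrt j)^2\asymp\lambda^2/j^2$. Summing (4.7) with $y_0=b$ over such strips gives
$$q([m_1,m_2])\le CL\rho([m_1,m_2])\qquad(\lambda\le m_1\le m_2/2,\ m_2\le m).\tag{4.9}$$
For a large constant $A$, split the lengths into $I_1=[1,A\lambda]$, $I_2=[A\lambda,m/2]$ and $I_3=[m/2,m]$.

*Short lengths.* Lemma 2, with maximum length $\lfloor A\lambda\rfloor$, gives $q(I_1)\sim L\rho(I_1)$.

*Middle lengths.* Fix $X>0$. By (4.1), the lengths $j\ge A\lambda$ with $b\mu\sqrt j\le X$ contribute at most $Ce^{2X}\lambda\Psi(b)/A$ to $\rho$. For any other $j\in I_2$, (4.1) eventually gives $\Psi(h_j)\le e^{-X/3}\Psi(h_{2j})$. The $j$th summand is then at most $Ce^{-X/3}$ times the $2j$th. Hence
$$\rho(I_2)\le C(e^{2X}/A+e^{-X/3})\rho.\tag{4.10}$$
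Choosing $X$ and then $A$ large makes this an arbitrarily small fraction of $\rho$. By (4.9), the same holds for $q(I_2)/L$.

*Long lengths.* If $b\mu\sqrt m$ is bounded, the first estimate for the middle lengths also covers $I_3$, and we are done. We may therefore assume that $b\mu\sqrt m\to\infty$. Then Lemma 4 applies, with top band $I_3$. By (4.7), lower alarms in $I_3$ have probability $O(L\lambda^2\Psi(b)/m)=o(L\rho)$. Their terms in $\rho(I_3)$ are likewise $o(\rho)$.

As $g(x)\sim x^2/2$, the upper terms of $m\rho(I_3)$ form, up to a factor $1+o(1)$, a Riemann sum for
$$\frac{\lambda^2}4\int_{1/2}^1\Psi(h_{m\ell})\,\ell^{-2}\,d\ell.\tag{4.11}$$
The same is true of $m'\rho'$, up to a factor that tends to $1$ as $\eta\to0$. This is because its terms other than upper terms in the top band are negligible, as shown in Lemma 4. In both sums the integrand varies by a factor $1+o(1)$ within a cell, since $b\mu\sqrt m/m'\to0$. Letting $\eta\to0$ in Lemma 4 gives $q(I_3)=L\rho(I_3)+o(L\rho)$.

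Finally, a short and a long window eventually have correlation at most $1/2$. By (4.2), alarms of both kinds occur with probability at most
$$(2Lm)^2\Psi(h)e^{-h^2/8}=e^{-5\lambda/8+o(\lambda)}=o(L\rho).$$
Adding the three ranges and letting $A\to\infty$ proves $q\sim L\rho$.

**Arbitrary $m$ when $\mu=0$.** It remains to treat $m>m_0=\lceil\lambda^2\rceil$. The terms with $j>m_0$ add $O(\Psi(b))=O(\rho/\lambda)$ to $\rho$. The proof of (4.9) holds here for any horizon and any $m_2\le\infty$. It shows that these lengths give an alarm before time $s/\rho$ with probability $O(s/\lambda)$. So $\rho T_m$ and $\rho T_{m_0}$ have the same limit law. Uniform integrability follows from $T_m\le T_{m_0}$. ∎

#### 4.2.2 Proof of Proposition 2

First let $y$ be finite, so that $m\sim\lambda/\mu^2\to\infty$. Realise the noise by a Brownian motion $W$ on the grid of mesh $1/m$.

For $s>1$, let $U_s=\max_{0\le t\le s-1}\{W(t+1)-W(t)\}$. Decomposing $W$ on $[0,s]$ into a line and a bridge shows that $U_s$ is $W(s)/s$ plus an independent variable. Its law is therefore continuous, with full support. Together with $\mathbb P(\tau_y>k)\le(1-\Psi(y))^k$, this shows that $M$ is finite, positive and continuous. It also shows that $M(y)\to0$ as $y\to-\infty$.

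Fix $s>0$ and $\epsilon\in(0,1)$. Lower alarms, and lengths at most $(1-\epsilon)m$, eventually have thresholds of at least $\epsilon b/3$. There are $O(m^2)=e^{o(\lambda)}$ windows in $(0,sm]$, so these alarms have total probability $o(1)$. In particular $\mathbb P(T_m\le sm)\to0$ for $s<1$.

Let $s>1$. The remaining windows have thresholds at least $h$. By path continuity, the supremum of $\xi$ over real intervals in $[0,s]$ with length in $[1-\epsilon,1]$ decreases to $U_s$ as $\epsilon\to0$. The maximum over grid windows of length one also tends to $U_s$. Hence
$$\mathbb P(T_m>sm)\to\mathbb P(U_s<y)=\mathbb P(1+\tau_y>s).$$
The bound $\mathbb P(T_m>km)\le(1-\Psi(h))^k$ gives convergence of the means.

Now let $y=-\infty$. For fixed $R>0$, let $m_*\le m$ be the least integer with $h_{m_*}\le-R$. Then $h_{m_*}\to-R$ and $m_*\sim\lambda/\mu^2$. We have $T_m\le T_{m_*}$, with equality if $T_m\le m_*$. The finite case gives $\mathbb P(T_m\le sm_*)\to0$ for $s<1$, and $\limsup\mathbb ET_m/m_*\le1+M(-R)$. Let $R\to\infty$.

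This last argument needs no upper bound on $m$. For fixed $\mu>0$ it therefore also gives $ADD_\infty\sim\lambda/\mu^2$. ∎

#### 4.2.3 Proof of Proposition 3

**The bound (3.1).** Let $y=-h>0$ and $n=m/y^2$. Since $T_m\wedge m=T_\infty\wedge m$,
$$ADD_m-ADD_\infty=\mathbb E(T_m-m)_+-\mathbb E(T_\infty-m)_+ .\tag{4.12}$$
For $0\le s<m$, apply (4.2) to $-\xi_{(0,m]}$ and $-\xi_{(s,s+m]}$. This gives
$$\mathbb P(T_m>m+s)\le\Psi(y)e^{-s/(4n)}.\tag{4.13}$$
These terms sum to at most $(1+4n)\Psi(y)$. Using disjoint windows of length $m$,
$$\sum_{s\ge m}\mathbb P(T_m>m+s)\le2m\Psi(y)^2\le n\Psi(y)\,y^2e^{-y^2/2}.\tag{4.14}$$
Since $y^2e^{-y^2/2}<1$, (3.1) follows.

For the asymptotic statement we have $h=o(\sqrt m)$. We may assume that $h$ converges in $[-\infty,\infty]$.

**Finite limit.** The claim follows from Proposition 2, the continuity and positivity of $M$, and $ADD_\infty\sim m$.

**Limit $+\infty$.** Here $\delta\to0$ and $\delta/\mu\to0$. Proposition 1 gives
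$$ADD_m-ADD_\infty\sim\frac1{\delta^2\Psi(h)}\sim\frac m{h\varphi(h)}.\tag{4.15}$$

**Limit $-\infty$.** Here $y\to\infty$ and $n\to\infty$. We show that
$$ADD_m-ADD_\infty\sim n\Psi(y)\sim m\varphi(y)/y^3.\tag{4.16}$$
Using only the windows $(0,t]$, and then (4.1),
$$\mathbb E(T_\infty-m)_+\le\Psi(y)\sum_{t\ge m}e^{-y\mu(\sqrt t-\sqrt m)}\le\Psi(y)\Big(1+\frac{2\sqrt n}\mu+\frac2{y^2\mu^2}\Big)=o(n\Psi(y)).$$

Let $E$ be standard exponential and independent of $W$. We claim that, for each $x>0$,
$$\frac{\mathbb P(T_m>m+\lfloor xn\rfloor)}{\Psi(y)}\to\mathbb P\Big(\max_{0\le u\le x}\{\sqrt2W(u)+u\}<E\Big).\tag{4.17}$$
The integral of the right side over $x$ is the mean time that a Brownian motion with unit drift takes to reach $E$. This equals $\mathbb EE=1$. So (4.16) follows from (4.17) by (4.12)–(4.14) and dominated convergence.

The event on the left of (4.17) requires $\xi_{(0,m]}<-y$, which has probability $\Psi(y)$. Given this, the density of $\zeta=y(-y-\xi_{(0,m]})$ converges pointwise to that of $E$. By Scheffé's lemma we may condition on a fixed value $\zeta>0$. Then $S_{(0,m]}=b\sqrt m-\zeta\sqrt n$. The first $m$ observations have the law of $\theta+\varepsilon_i-\bar\varepsilon$, where the $\varepsilon_i$ are independent standard normal variables with average $\bar\varepsilon$, and
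$$\theta=\mu-(y+\zeta/y)/\sqrt m .$$
Thus $\theta\to\mu$ and $\sqrt n(\mu-\theta)\to1$. Every sum $S_I$ is conditionally Gaussian, with variance at most $|I|$ and mean between $\theta|I|$ and $\mu|I|$.

*Windows of length $m$.* For $i=\lfloor un\rfloor$,
$$\frac{S_{(i,i+m]}-b\sqrt m}{\sqrt n}=-\zeta+\frac{S_{(m,m+i]}-S_{(0,i]}}{\sqrt n}.$$
As $\sqrt n\,\bar\varepsilon=O_p(1/y)$, this process converges in law on $[0,x]$ to $-\zeta+\sqrt2W(u)+u$. Upper alarms of length $m$ alone therefore give the limit (4.17). It remains to show that other alarms do not change it.

*Lower alarms and lengths at most $m/2$.* Each has conditional probability at most $e^{-c\lambda}$, and there are $O(\lambda^2)$ of them.

*Lengths $j\in(m/2,m)$.* Let $w$ end at $t\le m+xn$. Let $w^*$ be the window of length $m$ ending at $\max(t,m)$. Then $w^*\setminus w$ consists of two possibly empty intervals. One, $I'$, starts at a point of $[0,xn]$, and the other, $I''$, ends at $m$. Since $b<\mu\sqrt m$,
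$$b\sqrt m-b\sqrt j=\frac{b(m-j)}{\sqrt m+\sqrt j}\le0.6\mu(m-j).$$
Consequently
$$S_w-b\sqrt j\le S_{w^*}-b\sqrt m+\sum_{I\in\{I',I''\}}(0.6\mu|I|-S_I).$$
Eventually $\theta\ge0.8\mu$. For $|I|=r\ge1$ and $z\ge0$, the conditional probability that $0.6\mu r-S_I>z$ is then at most
$$e^{-(z+0.2\mu r)^2/(2r)}\le e^{-0.2\mu z-0.02\mu^2r}.$$
Sum this over $r$ and over the $O(n)$ possible anchor points. The correction term is thus at most $O_p(\log n)=o_p(\sqrt n)$, uniformly in $w$. The limiting maximum has a continuous law, so (4.17) follows.

**The asymptotics of $M$.** Take any sequence $y_k\to\infty$ or $y_k\to-\infty$. Apply the finite limit case with $b=\mu\sqrt m+y_k$. It lets us choose $m_k\ge k^2y_k^2$ such that
$$\Big|\frac{ADD_{m_k}-ADD_\infty}{m_kM(y_k)}-1\Big|\le\frac1k .$$
Applying (4.15) or (4.16) along this sequence gives the stated asymptotics of $M$. In turn, (4.15) and (4.16) both read $ADD_m-ADD_\infty\sim mM(h)$. ∎

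#### 4.2.4 Proofs of the Corollaries

**Corollary 1.** Put $x=\mu\sqrt{\lambda m}$. Then $x\to\infty$ and $x=o(b)$, so case (a) applies. On $I_1$ we have $b\mu\sqrt j\le x\sqrt{A\lambda/m}\to0$. Hence
$$\rho(I_1)\sim\lambda\Psi(b)\int_{A^{-1/2}}^\infty s\nu(s)^2ds .$$
The range $I_2$ is negligible as $A\to\infty$, by (4.10). In (4.11) we have $\Psi(h_{m\ell})\sim\Psi(b)e^{x\sqrt\ell}$ uniformly in $\ell$, so
$$\rho(I_3)\sim\frac{\lambda^2\Psi(b)e^x}{2mx}\sim\tfrac12e^z\lambda\Psi(b).$$
Thus $\rho\sim(J+e^z/2)\lambda\Psi(b)$, while $1/ARL_m\sim J\lambda\Psi(b)$. ∎

**Corollary 2.** (i) If $m=o(\lambda)$, then $\delta\to\infty$. By (4.1), $\Psi(h_{m-r})\le\Psi(h)e^{-r\delta\mu/2}$ and $\sum_j\Psi(b+\mu\sqrt j)=o(\Psi(b))$. So Proposition 1(a) gives $ADD_m\sim1/\Psi(h)$, and $h\sim b$.

If instead $\mu^2m/\lambda\to c\in(0,1)$, Proposition 1(b) gives $\log ADD_m\sim(1-\sqrt c)^2\lambda/2$. Monotonicity in $m$ along subsequences proves the converse.

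(ii) The condition is equivalent to $h\to-\infty$. The claim follows from Proposition 2, the positivity of $M$ on $\mathbb R$, and monotonicity in $m$.

(iii) Let $z$ be finite and put $y=-h$. Then $\mu^2m-\lambda=2by+y^2$, so
$$y^2=2\log\lambda-3\log\log\lambda+z+o(1).$$
By Proposition 3,
$$ADD_m-ADD_\infty\sim\frac\lambda{\mu^2}\cdot\frac{\lambda^{-1}(\log\lambda)^{3/2}e^{-z/2}}{\sqrt{2\pi}\,(2\log\lambda)^{3/2}}=\frac{e^{-z/2}}{4\sqrt\pi\,\mu^2}.$$
In this range a unit change in $m$ changes $\Gamma$ by $o(1)$. Every finite $z$ is therefore attained as a limit by integer lengths. The cases $z=\pm\infty$ follow by monotonicity in $m$. ∎
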